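\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\SLB}{\mathrm{SLB}}
\newcommand{\GRM}{\mathrm{GRM}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Posterior Label Sampling for Gaussian Mixtures Beyond the Fully Active Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mean-squared error rate-distortion function (RDF) of a finite Gaussian mixture model (GMM) in $\R^d$. Wang and G\"und\"uz showed that their Gibbs-relabeling method (GRM) attains the RDF when $D/d$ does not exceed any eigenvalue of the component covariances, and left its optimality at larger distortions open for vector sources. We determine, for every GMM, the exact set of distortions at which GRM is optimal. It is an interval with an explicit endpoint. We then obtain the RDF at distortions where GRM fails. If a common invariant subspace of the covariances contains the mean differences and separates the eigenvalues above the water level from those below it, then it is optimal to sample the label from the projection of the source onto that subspace. For equal means and commuting covariances, this gives the RDF in every spectral gap.

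We also prove converses for all test channels built from finitely many labels and Gaussian branches. For equal means and commuting covariances, one of which dominates the others, such a channel is optimal exactly in the spectral gaps. For a scalar GMM, such a channel is optimal exactly when the slope parameter of the RDF does not lie strictly between the smallest and largest component variances. This also determines when a finite codebook is exactly optimal for a scalar GMM near zero rate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Gaussian mixture models (GMMs) underlie many adaptive transform coders, including recent ones for channel state information and learned features \cite{CSI,Prism,EC}. These coders convey a component label and then apply a Gaussian code matched to that component. Two questions arise. At which distortions can this architecture attain the mean-squared error rate-distortion function (RDF) $R(D)$, and which label should it convey?

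For a single Gaussian, reverse water-filling is optimal at every distortion \cite{Berger}. For a mixture $X$ with latent label $T$, Gray's conditional RDF \cite{Gray} gives
\begin{equation}
\label{eq:sandwich}
R_{X|T}(D)\le R(D)\le R_{X|T}(D)+I(X;T).
\end{equation}
For a GMM, $R_{X|T}$ is given by reverse water-filling with one level for all components, and the upper bounds in \cite{Prism,EC} add $H(T)$ to it. Wang and G\"und\"uz \cite{WG} introduced the Gibbs-relabeling method (GRM), which samples the label from $P_{T|X}$ by channel simulation and achieves the right side of \eqref{eq:sandwich}. Their main theorem states that GRM meets the Shannon lower bound (SLB) if and only if each component meets its own SLB. For a GMM, GRM is therefore optimal on the \emph{fully active interval}, where $D/d$ is at most the smallest component eigenvalue.

That theorem gives no information on optimality once the SLB is loose. For $d=1$, it is shown in \cite{WG} by means of Rose's discreteness theorem \cite{Rose} that the interval cannot be enlarged. The general vector case is posed there as an open problem. A second question in \cite{WG} is whether stochastic scalar quantization (SSQ), which simulates an index into a finite codebook, can be exactly optimal on an interval ending at the zero-rate distortion.

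Our starting point is to compare GRM with the RDF itself, through the classical optimality conditions \cite{Berger,Blahut,Csiszar}. The comparison shows that GRM loses rate precisely when the components differ in directions that lie below the water level. When these directions form a subspace common to all components, and the means agree on it, the loss can be removed by discarding the subspace \emph{before} the label is sampled. We call this the projected relabeling method (PRM). A projection ahead of the classifier was used in \cite{EC} to reduce complexity. Here it is what makes the code exactly optimal.

Our contributions are the following.

\begin{itemize}
\item We give a necessary and sufficient condition for $R_{\GRM}(D)=R(D)$, for any finite mixture of densities with finite second moment (Theorem~\ref{thm:general}). For every GMM we reduce it to an explicit distortion threshold (Theorem~\ref{thm:gmm}). This settles the first problem.

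\item We extend the main theorem of \cite{WG} from $\R^d$ to any nonzero subspace (Theorem~\ref{thm:prm}). For GMMs that split along a subspace $V$ at the water level, we obtain
\[
R(D)=R_{X|T}(D)+I(X_V;T),
\]
where $X_V$ is the projection of $X$ onto $V$ (Corollary~\ref{cor:split}). Both inequalities in \eqref{eq:sandwich} can be strict there.

\item We prove converses for arbitrary finite labels followed by Gaussian test channels (Theorem~\ref{thm:label}). They show that PRM is optimal whenever any such scheme is, provided that the means are equal and the covariances commute and have a dominant member (Corollary~\ref{cor:bands}). This covers all finite Gaussian scale mixtures.

\item We find the exact threshold at which the optimal reproduction of a GMM becomes compactly supported (Theorem~\ref{thm:compact}). For scalar GMMs, this answers the second question (Corollary~\ref{cor:scalar}).
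\end{itemize}

The last item has several precedents. Fix \cite{Fix} proved that optimal reproductions of bounded scalar sources are finite, and Zou \emph{et al.} \cite{Zou} described their first bifurcation near zero rate. Support dichotomies governed by Gaussian tails are known for entropy-constrained quantizers \cite{GLCB} and for capacity-achieving inputs \cite{Fahs}. Our use of analyticity is that of Fix and Rose.

Section~\ref{sec:problem} fixes the notation and collects the known results that we use. Sections~\ref{sec:grm} and~\ref{sec:prm} treat GRM and PRM. Section~\ref{sec:label} contains the converses, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Source and Distortion Measure}

The source is memoryless, and each letter $X\in\R^d$ has density $f=\sum_{k=1}^K\pi_kf_k$. Here $P(T=k)=\pi_k>0$, and $f_k$ is the density of $X$ given $T=k$. We assume $\E X=0$, without loss of generality, and $D_{\max}:=\E\|X\|^2<\infty$. Rates are in nats, and for $D>0$,
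\[
R(D)=\inf\{I(X;Y):\E\|X-Y\|^2\le D\}.
\]
This function is finite and convex, and it is positive exactly when $D<D_{\max}$. A test channel \emph{attains} $R(D)$ if it achieves the infimum. Channels that agree for $P_X$-almost every input are identified.

A GMM has $K\ge2$ distinct components $f_k=\N(\mu_k,\Sigma_k)$ with $\Sigma_k\succ0$. The eigenvalues of $\Sigma_k$ are $\lambda_{k,1}\ge\dots\ge\lambda_{k,d}$, and
\begin{gather*}
\lambda_-:=\min_k\lambda_{k,d},\qquad \lambda_+:=\max_k\lambda_{k,1},\\
\Delta(\theta):=\sum_k\pi_k\sum_m\min(\lambda_{k,m},\theta).
\end{gather*}
We write $\varphi_\theta$ for the $\N(0,\theta I)$ density on the space in which its argument lies. For symmetric $A$, the matrix $A_+$ is obtained by replacing the negative eigenvalues by zero.

\subsection{Gibbs Relabeling and the Shannon Lower Bound}

Let $R_k$ be the RDF of $f_k$. With unlimited common randomness and growing blocklength, GRM achieves \cite{WG}
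\[
R_{\GRM}(D):=I(X;T)+R_{X|T}(D),
\]
where $R_{X|T}(D)$ is the infimum of $\sum_k\pi_kR_k(D_k)$ subject to $\sum_k\pi_kD_k=D$. For a GMM,
\begin{equation}
\label{eq:cond}
R_{X|T}(\Delta(\theta))=\frac12\sum_k\pi_k\sum_{m:\lambda_{k,m}>\theta}\log\frac{\lambda_{k,m}}{\theta}.
\end{equation}

The SLB is $R(D)\ge\SLB(D):=h(X)-\frac d2\log(2\pi eD/d)$. For finite $h(X)$ and $D<D_{\max}$, equality holds if and only if $f=\nu*\varphi_{D/d}$ for some probability measure $\nu$ \cite{Berger}. For components of finite differential entropy, \cite[Theorem~2]{WG} states that $R_{\GRM}(D)=\SLB(D)$ if and only if every component meets its own SLB at $D$. A Gaussian component does so if and only if $D/d\le\lambda_{k,d}$.

\subsection{Optimal Test Channels}

For $\theta>0$ and a probability measure $\nu$ on $\R^d$, put $g=\nu*\varphi_\theta$ and define
\begin{align*}
\Phi_\theta(\nu)&:=-\E\log g(X)-\tfrac d2\log(2\pi\theta),\\
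c_{\theta,\nu}(y)&:=\E\frac{\varphi_\theta(X-y)}{g(X)}=\Bigl(\frac fg*\varphi_\theta\Bigr)(y),\\
\Gamma_{\theta,\nu}(dy\mid x)&:=\frac{\varphi_\theta(x-y)\,\nu(dy)}{g(x)}.
\end{align*}
The next lemma is a form of the classical optimality conditions \cite{Berger,Blahut,Csiszar,Rose}. We prove it because we need its uniqueness statements for unbounded vector sources.

\begin{lemma}[Optimality conditions]
\label{lem:kkt}
Let $X$ have a density and a finite second moment.
\begin{enumerate}
\item $\Phi_\theta$ has a unique minimizer $\nu_\theta$, and $\nu=\nu_\theta$ if and only if $c_{\theta,\nu}\le1$ on $\R^d$. The function $c_\theta:=c_{\theta,\nu_\theta}$ is real analytic and equals $1$ on $\supp\nu_\theta$.
\item $\Gamma_{\theta,\nu_\theta}$ is the unique minimizer of $I(X;Y)+\E\|X-Y\|^2/(2\theta)$, and the minimum is $\Phi_\theta(\nu_\theta)$. Its output law is $\nu_\theta$, and its distortion $D_\theta$ is nondecreasing in $\theta$.
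\item Each $D\in(0,D_{\max})$ equals $D_\theta$ for exactly one $\theta=\theta(D)$. For this $\theta$, the channel $\Gamma_{\theta,\nu_\theta}$ is the only one that attains $R(D)$, and it has no other representation of the form $\Gamma_{\theta',\nu'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:kkt}.
\end{proof}

We call $\theta(D)$ the \emph{level} of $D$. It is strictly increasing in $D$, and the slope of the RDF at $D$ is $-1/(2\theta(D))$.

\section{The Optimality Region of Gibbs Relabeling}
\label{sec:grm}

We first derive a criterion for general mixtures and then evaluate it for GMMs.

\subsection{A Necessary and Sufficient Criterion}

Given a level $\theta$, let $\nu^{(k)}$ be the minimizer of Lemma~\ref{lem:kkt} for the source $f_k$, and set
\[
g_k:=\nu^{(k)}*\varphi_\theta,\qquad w_k:=f_k/g_k.
\]

\begin{theorem}[Necessary and sufficient condition for GRM to meet the RDF]
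\label{thm:general}
Let $D\in(0,D_{\max})$ and $\theta=\theta(D)$. The following are equivalent:
\begin{enumerate}
\item $w_1=\dots=w_K$ almost everywhere;
\item $R_{\GRM}(D)=R(D)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\bar\nu=\sum_k\pi_k\nu^{(k)}$ and $g=\sum_k\pi_kg_k$, and define $q(k\mid x)=\pi_kg_k(x)/g(x)$. Consider
\[
\Lambda:=I(X;T)-\E\log g_T(X)-\tfrac d2\log(2\pi\theta).
\]
By Lemma~\ref{lem:kkt}, applied to each component, every allocation $(D_k)$ satisfies
\begin{equation}
\label{eq:alloc}
I(X;T)+\sum_k\pi_k\Bigl(R_k(D_k)+\frac{D_k}{2\theta}\Bigr)\ge\Lambda.
\end{equation}
Equality holds when $D_k$ is the distortion of $\Gamma_{\theta,\nu^{(k)}}$ on $f_k$. Since $I(X;T)=\E\log(P(T\mid X)/\pi_T)$, we also have
\begin{equation}
\label{eq:identity}
\Lambda=\Phi_\theta(\bar\nu)+\E\,\KL\bigl(P_{T|X}\,\|\,q(\cdot\mid X)\bigr).
\end{equation}

\textit{Sufficiency.} If $w_k=w$ for all $k$, then $f=wg$ and $q=P_{T|X}$. Moreover $c_{\theta,\bar\nu}=w*\varphi_\theta\le1$, by the optimality of $\nu^{(1)}$ for $f_1$. Hence $\bar\nu=\nu_\theta$ and $\Lambda=\Phi_\theta(\nu_\theta)$. Sampling the label and then applying $\Gamma_{\theta,\nu^{(k)}}$ produces the channel
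\[
\sum_kq(k\mid x)\,\Gamma_{\theta,\nu^{(k)}}(\cdot\mid x)=\Gamma_{\theta,\nu_\theta}(\cdot\mid x).
\]
The allocation that gives equality in \eqref{eq:alloc} therefore satisfies
\begin{equation}
\label{eq:suff}
\sum_k\pi_kD_k=D_\theta,\qquad R_{\GRM}(D_\theta)\le\Lambda-\frac{D_\theta}{2\theta}=R(D_\theta).
\end{equation}
Since $D_\theta=D$, the upper bound in \eqref{eq:sandwich} gives 2).

\textit{Necessity.} If 2) holds, then \eqref{eq:alloc} gives
\[
\Lambda\le R(D)+D/(2\theta)=\Phi_\theta(\nu_\theta)\le\Phi_\theta(\bar\nu).
\]
The divergence in \eqref{eq:identity} must vanish. Thus $f_k/f=g_k/g$, that is, $w_k=f/g$, almost everywhere on $\{f>0\}$. On $\{f=0\}$ every $w_k$ is zero.
\end{proof}

The condition of \cite[Theorem~2]{WG} is the case in which the common ratio is identically one. Note also that \eqref{eq:suff} holds at any level at which the ratios coincide.

\subsection{Multivariate Gaussian Mixtures}

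Let $V_0$ be the smallest $\Sigma_1$-invariant subspace that contains every $\mu_k-\mu_1$ and the range of every $\Sigma_k-\Sigma_1$. It is nonzero because the components are distinct. It is invariant under each $\Sigma_k=\Sigma_1+(\Sigma_k-\Sigma_1)$, and all the $\Sigma_k$ agree on $V_0^\perp$. Define
\[
\theta_0:=\min_k\lambda_{\min}\bigl(\Sigma_k|_{V_0}\bigr).
\]

\begin{theorem}[Exact optimality region of GRM]
\label{thm:gmm}
For every GMM and every $D>0$,
\[
R_{\GRM}(D)=R(D)\quad\Longleftrightarrow\quad D\le\Delta(\theta_0).
\]
\end{theorem}

\begin{proof}
Gaussian reverse water-filling gives $\nu^{(k)}=\N(\mu_k,(\Sigma_k-\theta I)_+)$. With $B_k:=(\Sigma_k^{-1}-\theta^{-1}I)_+$,
\[
w_k(x)=\sqrt{\det(I+\theta B_k)}\;e^{-\frac12(x-\mu_k)^\T B_k(x-\mu_k)}.
\]
The ratios therefore coincide if and only if
\begin{equation}
\label{eq:B}
B_k=B_1\ \text{ and }\ B_1(\mu_k-\mu_1)=0\quad\text{for all }k.
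\end{equation}

If $\theta\le\theta_0$, the matrices $B_k$ vanish on $V_0$ and agree on $V_0^\perp$, so \eqref{eq:B} holds.

Conversely, assume \eqref{eq:B}. Each $\Sigma_k$ leaves $\range B_1$ invariant and equals $(B_1+\theta^{-1}I)^{-1}$ on it. The orthogonal complement $\ker B_1$ is thus $\Sigma_1$-invariant and contains the range of every $\Sigma_k-\Sigma_1$. It also contains every $\mu_k-\mu_1$. Hence $V_0\subseteq\ker B_k$ for all $k$, which means that $\theta\le\theta_0$.

At level $\theta_0$, \eqref{eq:suff} gives $D_{\theta_0}=\Delta(\theta_0)$ and $R(D_{\theta_0})\ge I(X;T)>0$. In particular $\Delta(\theta_0)<D_{\max}$. Theorem~\ref{thm:general} and the strict monotonicity of $\theta(D)$ now prove the claim for $D<D_{\max}$. For $D\ge D_{\max}$ we have $R(D)=0<I(X;T)\le R_{\GRM}(D)$.
\end{proof}

\begin{remark}[Comparison with the fully active interval]
The projection of $X$ onto $V_0^\perp$ is Gaussian and independent of the label and of the remaining coordinates. Theorem~\ref{thm:gmm} says that such a factor is the only way in which GRM can remain optimal after the SLB becomes loose. If $V_0=\R^d$, for instance if some $\Sigma_k-\Sigma_1$ is nonsingular, then GRM is optimal exactly for $D\le d\lambda_-$.
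\end{remark}

\section{Projected Relabeling}
\label{sec:prm}

\subsection{The Scheme and Its Optimality Criterion}

Fix a subspace $V$ of dimension $r\ge1$. Let $X_V$ and $X_\perp$ be the orthogonal projections of $X$ onto $V$ and $V^\perp$, and put $D_\perp=\E\|X_\perp\|^2$. PRM samples a label from $P_{T|X_V}$, encodes $X_V$ with a code for the corresponding projected component, and reproduces $X_\perp$ by zero. This is GRM applied to the mixture $X_V$, so for $D>D_\perp$ it achieves
\[
R_V(D):=I(X_V;T)+R_{X_V|T}(D-D_\perp).
\]
We compare this rate with
\[
\SLB_V(D):=h(X_V)-\frac r2\log\frac{2\pi e(D-D_\perp)}{r}.
\]
For $V\ne\R^d$, this need not be a lower bound on $R(D)$, because spending rate on $X_\perp$ may help. Condition \eqref{eq:subg} below identifies exactly when it does not help.

\begin{theorem}[Necessary and sufficient conditions for the subspace formula]
\label{thm:prm}
Let $X$ be a finite mixture whose projected components have finite differential entropy. Let $D\in(D_\perp,D_{\max})$ and $\theta=(D-D_\perp)/r$. The following are equivalent:
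\begin{enumerate}
\item every projected component meets its SLB at distortion $r\theta$, and for all $y\in V$ and $u\in V^\perp$,
\begin{equation}
\label{eq:subg}
\int_V\varphi_\theta(x-y)\,\E\bigl[e^{u^\T X_\perp}\mid X_V=x\bigr]dx\le e^{\theta\|u\|^2/2};
\end{equation}
\item $R_V(D)=\SLB_V(D)=R(D)$.
\end{enumerate}
In either case $\theta(D)=\theta$.
\end{theorem}

\begin{proof}
By \cite[Theorem~2]{WG}, applied to $X_V$, the first condition in 1) is equivalent to the first equality in 2). We may therefore assume both. Then $X_V$ meets its SLB, so its density is $f_V=\nu*\varphi_\theta>0$ for a probability measure $\nu$ on $V$.

Regard $\nu$ as a measure on $\R^d$. Its convolution with the $d$-dimensional $\varphi_\theta$ is $f_V(x_V)\varphi_\theta(x_\perp)$. Thus $\Gamma_{\theta,\nu}$ depends only on $x_V$, and it is the posterior of $Y\sim\nu$ in the model $X_V=Y+Z$, with independent $Z\sim\N(0,\theta I_V)$. This channel has distortion $r\theta+D_\perp=D$ and mutual information $\SLB_V(D)$. Furthermore,
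\begin{equation}
\label{eq:cproj}
c_{\theta,\nu}(y+\theta u)=\E\Bigl[\frac{\varphi_\theta(X_V-y)}{(\nu*\varphi_\theta)(X_V)}\,e^{u^\T X_\perp-\theta\|u\|^2/2}\Bigr],
\end{equation}
where the convolution is taken in $V$. Hence \eqref{eq:subg} is equivalent to $c_{\theta,\nu}\le1$.

\textit{Sufficiency.} If \eqref{eq:subg} holds, then $\nu=\nu_\theta$ by Lemma~\ref{lem:kkt}. So $D=D_\theta$ and $R(D)=\SLB_V(D)$.

\textit{Necessity.} If $R(D)=\SLB_V(D)$, then $\Gamma_{\theta,\nu}$ attains $R(D)$. Part 3) of Lemma~\ref{lem:kkt} gives $\theta=\theta(D)$ and $\nu=\nu_\theta$, and part 1) gives \eqref{eq:subg}.
\end{proof}

For $V=\R^d$, condition \eqref{eq:subg} is automatic and the statement reduces to \cite[Theorem~2]{WG}.

\subsection{Gaussian Mixtures with a Spectral Gap}

Call a nonzero subspace $V$ \emph{reducing} at level $\theta$ if, for every $k$,
\[
\mu_k\in V,\qquad \Sigma_kV\subseteq V,\qquad \Sigma_k|_{V^\perp}\preceq\theta I.
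\]
Call it \emph{splitting} if in addition $\Sigma_k|_V\succeq\theta I$ for every $k$. The covariances may differ from one another on both $V$ and $V^\perp$, so $X_V$ and $X_\perp$ are in general dependent.

\begin{lemma}[Dimension reduction]
\label{lem:reduce}
If $V$ is reducing at level $\theta$, then \eqref{eq:subg} holds, and the sources $X$ and $X_V$ have the same optimal law $\nu_\theta$.
\end{lemma}

\begin{proof}
Given $T$, the vector $X_\perp$ is centered Gaussian and independent of $X_V$. Hence, for $u\in V^\perp$,
\[
\E[e^{u^\T X_\perp}\mid X_V]=\E[e^{u^\T\Sigma_Tu/2}\mid X_V]\le e^{\theta\|u\|^2/2},
\]
which implies \eqref{eq:subg}. Formula \eqref{eq:cproj} is valid for every $\nu$ on $V$. Take $\nu$ optimal for $X_V$ and condition on $X_V$ in \eqref{eq:cproj}. The last display and the optimality condition for $X_V$ give $c_{\theta,\nu}\le1$ on $\R^d$.
\end{proof}

\begin{corollary}[RDF of a GMM at a splitting level]
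\label{cor:split}
Let $V$ be splitting at a level $\theta<\lambda_+$, and let $D=\Delta(\theta)$. Then $\theta(D)=\theta$, PRM attains the RDF, and
\begin{align*}
R(D)&=h(X_V)-\tfrac r2\log(2\pi e\theta)\\
&=R_{X|T}(D)+I(X_V;T).
\end{align*}
In particular, $R_{\GRM}(D)-R(D)=I(T;X_\perp\mid X_V)$.
\end{corollary}

\begin{proof}
We have $\Delta(\theta)=r\theta+D_\perp$, and $\Delta(\theta)<D_{\max}$ because $\theta<\lambda_+$. The projected components meet their SLBs since $\Sigma_k|_V\succeq\theta I$. Lemma~\ref{lem:reduce} and Theorem~\ref{thm:prm} give the first formula. The second follows from $h(X_V)=I(X_V;T)+h(X_V\mid T)$ and \eqref{eq:cond}. The last claim is the chain rule.
\end{proof}

Suppose that the means are equal and the covariances commute. Let $e_1,\dots,e_d$ be a common orthonormal eigenbasis, with $\Sigma_ke_m=s_{k,m}e_m$. Define the $m$-th \emph{band} as the open interval
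\[
\mathcal B_m:=\bigl(\min_ks_{k,m},\ \max_ks_{k,m}\bigr).
\]
The levels in $(0,\lambda_+)$ that lie in no band form the \emph{spectral gaps}. At any such level, $V=\operatorname{span}\{e_m:\min_ks_{k,m}\ge\theta\}$ is splitting. Corollary~\ref{cor:split} therefore gives the RDF in every gap. The fully active interval lies in the lowest one.

\section{Limits of Finite Labels and Finite Codebooks}
\label{sec:label}

We now ask whether some other label could do better. Throughout this section $X$ is a GMM, and Gaussian reproduction laws may be degenerate, point masses included.

\subsection{Finite-Label Gaussian Channels}

An \emph{$M$-label channel} is a test channel for which $P_{Y|X=x}$ is a mixture of at most $M$ Gaussians, for almost every $x$. The weights, means and covariances may depend on $x$ arbitrarily. A \emph{finite-label channel} is an $M$-label channel for some $M$. This class contains the test channels of GRM, PRM and SSQ, and that of any hard or stochastic classifier with finitely many classes followed by Gaussian test channels. A scheme with label $U$ and rate $I(X;U)+I(X;Y\mid U)\ge I(X;Y)$ can be optimal only if its test channel attains $R(D)$.

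\begin{lemma}[Constraints on the optimal law]
\label{lem:struct}
\leavevmode
\begin{enumerate}
\item If $D\in(0,D_{\max})$ and an $M$-label channel attains $R(D)$, then $\nu_{\theta(D)}$ is a mixture of at most $M$ Gaussians.
\item If $c_\theta\equiv1$, then $f=\nu_\theta*\varphi_\theta$ and $\theta\le\lambda_-$. Hence $\supp\nu_\theta\ne\R^d$ whenever $\theta>\lambda_-$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Put $\theta=\theta(D)$. The channel equals $\Gamma_{\theta,\nu_\theta}$. For almost every $x$, the measure $\nu_\theta(dy)$ is therefore proportional to $P_{Y|X=x}(dy)/\varphi_\theta(x-y)$. Fix one such $x$. This expresses $\nu_\theta$ as a sum of at most $M$ positive measures, each having a density of the form $e^{\text{quadratic}}$ on an affine subspace. Each of these measures is finite, and hence is a multiple of a Gaussian law.

2) Put $w=f/(\nu_\theta*\varphi_\theta)$. The identity $w*\varphi_\theta\equiv1$ says that $w\varphi_\theta$ and $\varphi_\theta$ have the same Laplace transform, so $w=1$. Consequently $|\E e^{itv^\T X}|\le e^{-\theta t^2/2}$ for every unit vector $v$. Choose $v$ with $\min_kv^\T\Sigma_kv=\lambda_-$. As $t\to\infty$,
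\[
e^{\lambda_-t^2/2}\,\E e^{itv^\T X}=\sum_{k:\,v^\T\Sigma_kv=\lambda_-}\pi_ke^{itv^\T\mu_k}+o(1).
\]
The sum has positive mean square in $t$, so it does not tend to zero. Thus $\theta\le\lambda_-$. The last claim follows because $c_\theta=1$ on $\supp\nu_\theta$.
\end{proof}

In dimension $d\ge2$, this lemma still allows $\nu_\theta$ to consist of Gaussians on many different lines or planes. We exclude this by comparing tails, with the help of the next lemma. The \emph{spectrum} of a symmetric matrix means the list of its eigenvalues in decreasing order.

\begin{lemma}[Envelopes of quadratic forms]
\label{lem:flag}
Let $H_1,\dots,H_K$ be symmetric and let $G_1,\dots,G_M$ be positive semidefinite. Put $P(x)=\max_kx^\T H_kx$ and $Q(x)=\max_jx^\T G_jx$. Suppose that $H_\ell\succ0$ has the lexicographically largest spectrum among the $H_k$, and that
\begin{enumerate}
\item[(a)] $x^\T H_\ell x\le Q(x)$ for all $x$;
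\item[(b)] $x^\T G_jx\le P(x)$ for all $j$ and all $x\in\range G_j$.
\end{enumerate}
Then $G_j=H_\ell$ for some $j$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:flag}.
\end{proof}

Call component $\ell$ \emph{leading} if $\Sigma_\ell$ has the lexicographically largest spectrum among the covariances.

\begin{theorem}[Converse for finite labels]
\label{thm:label}
\leavevmode
\begin{enumerate}
\item If $\ell$ is leading and $\lambda_-<\theta<\lambda_{\ell,d}$, then $\nu_\theta$ is not a finite mixture of Gaussians. No finite-label channel attains the RDF at such a level.
\item If $\max_k\lambda_{k,d}>\lambda_-$, then for every $M$ there is $\varepsilon>0$ such that no $M$-label channel attains the RDF at any level in $(\lambda_-,\lambda_-+\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Suppose that $\nu_\theta=\sum_jp_j\N(m_j,S_j)$ with finitely many $p_j>0$. Set
\[
H_k=\theta^{-1}I-\Sigma_k^{-1},\qquad G_j=\theta^{-1}I-(S_j+\theta I)^{-1}.
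\]
Then $G_j\succeq0$ and $\range G_j=\range S_j$. The matrix $H_\ell$ is positive definite, and it has the lexicographically largest spectrum because $\lambda\mapsto\theta^{-1}-\lambda^{-1}$ is increasing. A finite sum of positive terms is within a constant factor of its largest term. Hence $w=f/(\nu_\theta*\varphi_\theta)$ satisfies
\begin{equation}
\label{eq:tail}
\log w(x)=\tfrac12\bigl(P(x)-Q(x)\bigr)+O(1+\|x\|).
\end{equation}

Fix $u\in\R^d$. Restricting the integral $c_\theta=w*\varphi_\theta$ to the unit ball about $su$ gives, as $s\to\infty$,
\[
0\ge\log c_\theta(su)\ge\tfrac12s^2\bigl(P(u)-Q(u)\bigr)-O(s).
\]
Thus $P\le Q$, and (a) holds.

Now let $u\in\range G_j$, and suppose that $Q(u)>P(u)$. The function
\[
(x,s)\mapsto Q(x)-P(x)+\|x-su\|^2/\theta
\]
is continuous, homogeneous of degree two, and positive away from the origin. It is therefore at least $\eta(\|x\|^2+s^2)$ for some $\eta>0$. By \eqref{eq:tail}, there is a constant $C$ with
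\[
c_\theta(m_j+su)\le\int e^{-\frac\eta2(\|x\|^2+s^2)+C(1+\|x\|+|s|)}\,dx.
\]
The right side tends to zero as $s\to\infty$. The left side equals $1$, since $m_j+su\in\supp\nu_\theta$. This contradiction shows that $u^\T G_ju\le Q(u)=P(u)$, which is (b).

By Lemma~\ref{lem:flag}, some $G_j$ is nonsingular. Then $\supp\nu_\theta=\R^d$, contrary to part 2) of Lemma~\ref{lem:struct}. The claim about channels follows from part 1) of that lemma.

2) Suppose that $M$-label channels attain the RDF at levels $\theta_n\downarrow\lambda_-$ with $\theta_n>\lambda_-$. By Lemma~\ref{lem:struct}, each $\nu_{\theta_n}$ is carried by at most $M$ affine hyperplanes. So a polynomial $p_n$ of degree at most $M$, with coefficient vector of norm one, vanishes on $\supp\nu_{\theta_n}$. Along a subsequence, $p_n$ converges locally uniformly to a polynomial $p\ne0$.

Minimizing $\Phi_\theta(\nu)$ is the same as minimizing $\KL(f\|\nu*\varphi_\theta)$. With the Gaussians $g_k$ of Section~\ref{sec:grm} taken at level $\theta_n$, convexity of the divergence gives
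\[
\KL(f\,\|\,\nu_{\theta_n}*\varphi_{\theta_n})\le\sum_k\pi_k\KL(f_k\|g_k)\to0.
\]
By Pinsker's inequality, the characteristic functions of $\nu_{\theta_n}*\varphi_{\theta_n}$ converge to that of $f$. Dividing by those of $\varphi_{\theta_n}$ shows that $\nu_{\theta_n}$ converges weakly to $\sum_k\pi_k\N(\mu_k,\Sigma_k-\lambda_-I)$. By hypothesis this law has support $\R^d$. Every point is then a limit of points $y_n\in\supp\nu_{\theta_n}$. Hence $p\equiv0$, a contradiction.
\end{proof}

Part 1) covers a nonempty interval immediately above the fully active one whenever no single component has both $\lambda_-$ and $\lambda_+$ as eigenvalues. For isotropic components with arbitrary means, it covers all levels in $(\lambda_-,\lambda_+)$. Together with PRM, it gives a complete answer for the following class.

\begin{corollary}[Finite labels are optimal exactly in the gaps]
\label{cor:bands}
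Suppose that the means are equal, the covariances commute, and $\Sigma_k\preceq\Sigma_1$ for all $k$. For $D\in(0,D_{\max})$, the following are equivalent:
\begin{enumerate}
\item $D=\Delta(\theta)$ for some $\theta$ in a spectral gap;
\item PRM attains $R(D)$ for some $V$;
\item some finite-label channel attains $R(D)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Corollary~\ref{cor:split} shows that 1) implies 2). PRM uses a $K$-label channel, so 2) implies 3).

Assume 3) and let $\theta=\theta(D)$. At levels $t\ge\lambda_+$ we have $c_{t,\delta_0}(y)=\E e^{(y^\T X-\|y\|^2/2)/t}\le1$, and so $D_t=D_{\max}$. Hence $\theta<\lambda_+$.

Suppose that $\theta\in\mathcal B_m$. The subspace $V=\operatorname{span}\{e_i:s_{1,i}>\theta\}$ is reducing and contains $e_m$. In the GMM $X_V$, with repeated components merged, the first component is leading and all its eigenvalues exceed $\theta$. Another component has an eigenvalue below $\theta$. By Lemma~\ref{lem:reduce} and Theorem~\ref{thm:label}, $\nu_\theta$ is not a finite mixture of Gaussians. This contradicts Lemma~\ref{lem:struct}. So $\theta$ lies in a gap, and Corollary~\ref{cor:split} gives $D=D_\theta=\Delta(\theta)$.
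\end{proof}

\subsection{Finite Codebooks}

An SSQ test channel is one with finitely many output points. By Lemma~\ref{lem:kkt}, such a channel attains $R(D)$ for $D\in(0,D_{\max})$ if and only if $\nu_{\theta(D)}$ has finite support.

\begin{theorem}[Threshold for compact support]
\label{thm:compact}
For every GMM, $\nu_\theta$ has compact support if and only if $\theta\ge\lambda_+$. For $d=1$, it has finite support if and only if $\theta\ge\lambda_+$.
\end{theorem}

\begin{proof}
Put $Z(x)=\int e^{(x^\T y-\|y\|^2/2)/\theta}\nu_\theta(dy)$. Then $\nu_\theta*\varphi_\theta=Z\varphi_\theta$ and
\[
c_\theta(y)=e^{-\|y\|^2/(2\theta)}\,\E\bigl[e^{y^\T X/\theta}/Z(X)\bigr].
\]

Suppose that the support lies in the ball of radius $\rho$ about the origin, so that $Z(x)\le e^{\rho\|x\|/\theta}$. Let $v$ be a unit eigenvector of a covariance with eigenvalue $\lambda_+$. On the unit ball about $sv$,
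\[
\log\frac{f}{Z\varphi_\theta}\ge\tfrac12(\theta^{-1}-\lambda_+^{-1})s^2-O(s),\qquad s\to\infty.
\]
Since $c_\theta(sv)\le1$, this forces $\theta\ge\lambda_+$.

Conversely, let $\theta\ge\lambda_+$ and suppose that the support is unbounded. Choose support points $y_n$ with $\|y_n\|\to\infty$ and $y_n/\|y_n\|\to u$. Fix $N$ with $u^\T y_N>1+\max_k\|\mu_k\|$. Let $b$ be the mean of $\nu_\theta$ conditioned on the unit ball about $y_N$. Then $u^\T b>\max_k\|\mu_k\|$, and Jensen's inequality gives $Z(x)\ge ae^{b^\T x/\theta}$ for some $a>0$. Using $\Sigma_k\preceq\theta I$ in the Gaussian moment generating functions, we obtain
\begin{align*}
c_\theta(y)&\le a^{-1}e^{-\|y\|^2/(2\theta)}\,\E e^{(y-b)^\T X/\theta}\\
&\le C\sum_ke^{(\mu_k-b)^\T y/\theta},
\end{align*}
with $C$ independent of $y$. Thus $1=c_\theta(y_n)\to0$, a contradiction.

Finally, let $d=1$ and $\theta\ge\lambda_+$. If $c_\theta\not\equiv1$, the analytic function $c_\theta-1$ has finitely many zeros in any compact set, so the support is finite. If $c_\theta\equiv1$, Lemma~\ref{lem:struct} shows that every variance equals $\theta$ and that $\nu_\theta=\sum_k\pi_k\delta_{\mu_k}$.
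\end{proof}

As in \cite{WG}, let $\tau^2:=\sup_{u\ne0}2\|u\|^{-2}\log\E e^{u^\T X}$.

\begin{corollary}[Scalar GMMs]
\label{cor:scalar}
Let $d=1$, so that $\lambda_-$ and $\lambda_+$ are the extreme component variances, and let $D\in(0,D_{\max})$.
\begin{enumerate}
\item Some SSQ test channel attains $R(D)$ if and only if $D\ge D_{\lambda_+}$.
\item Some finite-label channel attains $R(D)$ if and only if $D\le\lambda_-$ or $D\ge D_{\lambda_+}$.
\item The interval $[D_{\lambda_+},D_{\max})$ is nonempty if and only if $\tau^2>\lambda_+$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:kkt}, $D\ge D_{\lambda_+}$ is equivalent to $\theta(D)\ge\lambda_+$. So 1) is Theorem~\ref{thm:compact}. GRM is optimal for $D\le D_{\lambda_-}=\lambda_-$, and Theorem~\ref{thm:label} excludes the levels in $(\lambda_-,\lambda_+)$. This proves 2).

For 3), the condition $c_{\theta,\delta_0}\le1$ is equivalent to $\theta\ge\tau^2$, and in that case $D_\theta=D_{\max}$. If $\theta<\tau^2$, then $D_\theta/(2\theta)\le\Phi_\theta(\nu_\theta)<\Phi_\theta(\delta_0)=D_{\max}/(2\theta)$.
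\end{proof}

\begin{remark}[When a finite codebook suffices]
Since $\E e^{uX}=\sum_k\pi_ke^{u\mu_k+u^2\lambda_{k,1}/2}$, the condition $\tau^2>\lambda_+$ holds whenever a component of largest variance is not centered at the mixture mean. For such scalar sources, the first-order optimality of SSQ proved in \cite{WG} becomes exact optimality on an interval, with a codebook size that may depend on $D$. If all the means are equal, then $\tau^2=\lambda_+$, and no finite codebook is optimal at any positive rate.
\end{remark}

\section{Examples}
\label{sec:examples}

\begin{example}[The source of Fig.~1 in \cite{WG}]
Here $\Sigma_1=\operatorname{diag}(0.1,1)$ and $\Sigma_2=\bigl(\begin{smallmatrix}2&0.8\\0.8&0.4\end{smallmatrix}\bigr)$. Their difference is nonsingular, and $\lambda_-=1.2-0.8\sqrt2$. By Theorem~\ref{thm:gmm}, GRM is optimal exactly for $D\le2.4-1.6\sqrt2\approx0.137$. This proves the separation observed numerically in \cite{WG}.
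\end{example}

\begin{example}[Optimality is lost and then regained]
Take equal weights, zero means, $\Sigma_1=\operatorname{diag}(2,8)$ and $\Sigma_2=\operatorname{diag}(1,4)$, so that $D_{\max}=7.5$. GRM is optimal exactly for $D\le2$. The bands are $(1,2)$ and $(4,8)$. In the gap between them, PRM on the second coordinate $X_2$ gives
\[
R(D)=h(X_2)-\tfrac12\log\bigl(2\pi e(D-1.5)\bigr),\quad 3.5\le D\le5.5.
\]
Both inequalities in \eqref{eq:sandwich} are strict there, because $I(X_2;T)>0$ and $I(T;X_1\mid X_2)>0$. No finite-label channel is optimal on $(2,3.5)\cup(5.5,7.5)$. More generally, with $\Sigma_2=\operatorname{diag}(1,4,\dots,4^{d-1})$ and $\Sigma_1=2\Sigma_2$, the distortions in $(0,D_{\max})$ at which finite labels are optimal form exactly $d$ disjoint intervals.
\end{example}

\begin{example}[A gap that covers almost all distortions]
Take equal weights, zero means and $\Sigma_k=\operatorname{diag}(1+k\epsilon,\epsilon^k)$, for $k=1,\dots,K$ and $0<\epsilon<1$. GRM is optimal only for $D\le2\epsilon^K$. The first axis is splitting for $\epsilon\le\theta\le1+\epsilon$. Corollary~\ref{cor:split} therefore gives the RDF on an interval that contains $[2\epsilon,1]$, while $D_{\max}\to1$ as $\epsilon\to0$. On that interval GRM loses $I(X;T)-I(X_1;T)$. As $\epsilon\to0$, the second coordinate identifies the label with probability tending to one, and $I(X_1;T)\to0$. The loss thus tends to $\log K$, the largest value permitted by \eqref{eq:sandwich}.
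\end{example}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The optimality region of GRM is now known for every GMM in every dimension. Beyond that region, posterior label sampling is still optimal at each splitting level, provided that the posterior is computed from the active subspace alone. For mixtures with equal means and commuting covariances with a dominant member, and for scalar mixtures, we have determined all the positive-rate points of the RDF that finite labels and Gaussian branches can attain.

Three questions remain open. First, we do not have a formula for the RDF inside a band, or above the fully active interval when the covariances have no common invariant subspace. Second, Theorem~\ref{thm:label} does not classify finite-label optimality for arbitrary vector GMMs. Third, for $d\ge2$ and $\theta\ge\lambda_+$ we have shown that the optimal reproduction has compact support, but not that this support is finite.

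\appendices

\section{Proof of Lemma~\ref{lem:kkt}}
\label{app:kkt}

1) Write $\Phi_\theta(\nu)=-\E\log\int e^{-\|X-y\|^2/(2\theta)}\nu(dy)$. On subprobability measures this is nonnegative, and it is finite for $\nu\ne0$ because $\E\|X\|^2<\infty$. These measures form a vaguely compact set, on which $\Phi_\theta$ is lower semicontinuous by Fatou's lemma. So a minimizer exists. It has mass one, since otherwise normalizing it would lower $\Phi_\theta$.

By strict concavity of the logarithm, two minimizers have the same convolution with $\varphi_\theta$ on a set of positive Lebesgue measure. The convolutions are real analytic and hence equal everywhere. Taking Fourier transforms shows that the minimizers coincide.

Let $\nu$ be the minimizer and $g=\nu*\varphi_\theta$. Comparing $\nu$ with $(1-t)\nu+t\delta_y$ gives
\[
\E\Bigl[\frac1t\log\Bigl(1-t+t\,\frac{\varphi_\theta(X-y)}{g(X)}\Bigr)\Bigr]\le0.
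\]
The integrand is bounded below for $t\le1/2$ and increases as $t\downarrow0$. Monotone convergence yields $c_{\theta,\nu}(y)\le1$. Conversely, if $c_{\theta,\nu}\le1$, then Jensen's inequality gives, for every $\nu'$,
\[
\Phi_\theta(\nu)-\Phi_\theta(\nu')\le\log\int c_{\theta,\nu}\,d\nu'\le0.
\]
The function $e^{\|y\|^2/(2\theta)}c_\theta(y)$ is the Laplace transform of a positive measure and is finite everywhere, so it is real analytic. Since $\int c_\theta\,d\nu_\theta=1$ and $c_\theta\le1$, continuity gives $c_\theta=1$ on the support.

2) For a channel with output law $\nu$, the definition of $\Gamma_{\theta,\nu}$ gives
\begin{multline*}
I(X;Y)+\frac{\E\|X-Y\|^2}{2\theta}\\
=\Phi_\theta(\nu)+\E\,\KL\bigl(P_{Y|X}\,\|\,\Gamma_{\theta,\nu}(\cdot\mid X)\bigr).
\end{multline*}
This is at least $\Phi_\theta(\nu_\theta)$, with equality only if the channel is $\Gamma_{\theta,\nu_\theta}$. That channel has output law $c_\theta\nu_\theta=\nu_\theta$, so it does give equality. Adding the optimality inequalities at two levels gives $(1/\theta-1/\theta')(D_\theta-D_{\theta'})\le0$.

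3) The joint laws with first marginal $P_X$ and distortion at most $D$ form a weakly compact set, on which mutual information is lower semicontinuous. Hence $R(D)$ is attained. Since $R$ is convex and $R(D)>0=R(D_{\max})$, it has a supporting line at $D$ with slope $-1/(2\theta)$ for some $\theta\in(0,\infty)$. Every channel that attains $R(D)$ then minimizes the Lagrangian in 2) and has distortion exactly $D$. So it equals $\Gamma_{\theta,\nu_\theta}$, and $D=D_\theta$.

Suppose that this channel also equals $\Gamma_{\theta',\nu'}$. For $P_X$-almost every $x$, the measure $\nu'(dy)$ is then proportional to
\[
\frac{\varphi_\theta(x-y)}{\varphi_{\theta'}(x-y)}\,\nu_\theta(dy).
\]
For any two such points $x$ and $x'$, it follows that $(1/\theta-1/\theta')(x-x')^\T y$ is constant for $\nu_\theta$-almost every $y$. The differences $x-x'$ span $\R^d$, and $\nu_\theta$ is not a point mass because $R(D)>0$. Hence $\theta'=\theta$, and then $\nu'=\nu_\theta$. Finally, if $D_{\theta'}=D$, then $\Gamma_{\theta',\nu_{\theta'}}$ attains $R(D)$ by 2), so again $\theta'=\theta$. \qed

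\section{Proof of Lemma~\ref{lem:flag}}
\label{app:flag}

We use induction on the dimension. In dimension zero there is nothing to prove.

Let $e$ be a unit eigenvector of $H_\ell$ for its largest eigenvalue $h>0$. Lexicographic maximality gives $H_k\preceq hI$ for all $k$. A top eigenvector of a nonzero $G_j$ lies in $\range G_j$, so (b) gives $G_j\preceq hI$ for all $j$. Define
\[
\mathcal K=\{k:e^\T H_ke=h\},\qquad \mathcal J=\{j:e^\T G_je=h\}.
\]
Then $\ell\in\mathcal K$, and $\mathcal J\ne\emptyset$ by (a). Every matrix indexed by $\mathcal K$ or $\mathcal J$ has $e$ as an eigenvector with eigenvalue $h$, and so leaves $e^\perp$ invariant. The other forms are strictly smaller than $h$ at $e$. For $v\perp e$ and all sufficiently small $t$, it follows that
\begin{align*}
P(e+tv)&=h+t^2\max_{k\in\mathcal K}v^\T H_kv,\\
Q(e+tv)&=h+t^2\max_{j\in\mathcal J}v^\T G_jv.
\end{align*}
If $j\in\mathcal J$ and $v\in\range(G_j|_{e^\perp})$, then $e+tv\in\range G_j$, because $h>0$.

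Evaluating (a) and (b) at $e+tv$ now shows that both conditions hold for the restrictions to $e^\perp$ of the families $(H_k)_{k\in\mathcal K}$ and $(G_j)_{j\in\mathcal J}$. The restriction deletes the first entry $h$ from each spectrum. Hence $H_\ell|_{e^\perp}$ is still positive definite and lexicographically largest. By induction, some $j\in\mathcal J$ has $G_j=H_\ell$ on $e^\perp$. Since also $G_je=he=H_\ell e$, we conclude that $G_j=H_\ell$. \qed

\end{document}
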